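# A Short Proof of the Query Bounds for Learning Residual Symbolic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chubachi, Hendrian, Yoshinaka and Shinohara gave an algorithm that learns a reduced residual symbolic finite automaton with $O(n^4\mathcal E)$ equivalence queries and $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)$ membership queries. We give a short, self-contained proof of this theorem for the same algorithm. Correctness follows from one observation about unions of state languages, and termination from one increasing integer. We also show that the bounds are easier still to obtain if the algorithm may be changed. Placing the predicate learners in the cells of the observation table removes all restarts and consistency conditions, and lowers the bounds to $n^2\mathcal E+n$ and $O(n^2\mathcal M+n^3\mathcal E+n^2\mathcal E\log m)$.

## 1 Introduction

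Angluin [1] showed that regular languages can be learned efficiently from *membership queries (MQs)* and *equivalence queries (EQs)*. Her algorithm $\mathsf L^*$ produces a minimum deterministic automaton. Rivest and Schapire [8] reduced its number of MQs by analyzing counterexamples with binary search.

Two kinds of automata offer smaller representations. *Symbolic finite automata (SFAs)* [9] handle large alphabets by labeling edges with predicates. The algorithm $\mathsf{MAT}^*$ of Argyros and D'Antoni [2] learns deterministic SFAs by running a predicate learner on every edge. *Residual finite automata*, due to Denis et al. [5], save states through a restricted form of non-determinism. They are learned by the algorithm $\mathsf{NL}^*$ of Bollig et al. [3].

Chubachi et al. [4] combined the two algorithms into a learner for *residual symbolic finite automata (RSFAs)*. Their analysis relies on that of $\mathsf{NL}^*$ twice. For correctness, they refer to the proof in [3]. For termination, they adopt its four-component measure. One component counts inclusions between rows and can both rise and fall, so its rises must be charged to another component.

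In this paper, we prove the main theorem of [4] from the definitions. There are three simplifications.

- Every instruction that adds a column to the table is an instance of one rule, so progress is proved only once.
- We count refuted inclusions between the residual languages of the target. Unlike the rows, these form a fixed set, and a single increasing integer then replaces the four-component measure.
- Correctness needs only two of the three conditions that the algorithm enforces, and no theory of canonical automata.

The quantities we count (rows, primes and inclusions) come from [3], and our correctness proof condenses the argument given there. Ganty et al. [6] have also described $\mathsf{NL}^*$ as the refinement of a quasiorder.

Section 5 gives a second, independent proof that RSFAs are learnable within these bounds. It uses a much simpler learner, which also asks fewer queries in the worst case. Like Kasprzik's learners for finite alphabets [7], it finds a deterministic automaton first. Its placement of the predicate learners is, to our knowledge, new.

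## 2 Preliminaries

### 2.1 Learning under Minimally Adequate Teacher

Let $L_*\subseteq\Sigma^*$ be the target language. An MQ on $w$ returns $\mathrm{MQ}(w)=+$ if $w\in L_*$, and $-$ otherwise. An EQ on a hypothesis returns "yes" if its language is $L_*$. Otherwise it returns a *counterexample*, a string on which the two languages differ.

For a finite set $S$ of strings, let $\mathrm{MQ}(S,v)=+$ if $sv\in L_*$ for some $s\in S$, and $-$ otherwise. This value costs at most $|S|$ MQs.

### 2.2 Residual Languages

The *residuals* of $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}$, and $\mathit{Res}(L)$ is the set of them. A member of a finite family of sets is *prime* if it is not the union of the members it strictly contains. In particular, $\emptyset$ is not prime. We use two facts.

- **(P1)** A prime that is a union of members is one of those members.
- **(P2)** If $X$ is a member and $v\in X$, then $v\in Y\subseteq X$ for some prime $Y$.

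The first is immediate from the definition. For the second, take a minimal member $Y$ with $v\in Y\subseteq X$.

### 2.3 Symbolic Finite Automata

Fix an effective Boolean algebra over a possibly infinite alphabet $\Sigma$. This is a set of predicates on $\Sigma$, containing true and false and closed under $\vee,\wedge,\neg$, for which one can decide satisfiability and find a satisfying letter.

An SFA $M$ has a finite state set $Q$, initial states $Q_0$, final states $F$, and a predicate on each edge $(q,q')\in Q^2$. We write $q'\in\delta(q,a)$ if $a$ satisfies that predicate, and extend $\delta$ to strings and sets of states. Let $L_q=\{v\mid\delta(q,v)\cap F\ne\emptyset\}$ and $L(M)=\bigcup_{q\in Q_0}L_q$. Then

$$u^{-1}L(M)=\bigcup_{q\in\delta(Q_0,u)}L_q. \tag{1}$$

The automaton is an *RSFA* if every $L_q$ is a residual of $L(M)$. It is *reduced* if $q\mapsto L_q$ is a bijection onto the primes of $\mathit{Res}(L(M))$.

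Throughout, $L_*$ is accepted by an SFA and $n=|\mathit{Res}(L_*)|$. We write $m$ for the maximum length of a counterexample, taken to be at least 2. Let $\Phi$ be the family of sets

$$\{a\in\Sigma\mid (ua)^{-1}L_*\in S\}\qquad(u\in\Sigma^*,\ S\subseteq\mathit{Res}(L_*)).$$

By (1), each of these is defined by a Boolean combination of the edge labels of an SFA for $L_*$.

As in [4], we are given a query learner $\Lambda$ for predicates, whose queries we write in lower case. On any target in $\Phi$, it asks at most $\mathcal M$ mqs and at most $\mathcal E$ eqs, including the final successful eq.

We run an instance of $\Lambda$ until it asks an eq, and then suspend it. The predicate in that eq is its *guess*. To *correct* the instance is to give it a letter on which its guess is wrong and run it to its next eq. Thus an instance with a fixed target in $\Phi$ is corrected at most $\mathcal E-1$ times.

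## 3 Learning Algorithm for Residual Symbolic Finite Automata

This section restates the algorithm of [4] without changing its behavior.

The algorithm keeps an *observation table*, given by finite sets $U,V$ of strings that both start as $\{\epsilon\}$. For any string $x$, let $\mathrm{row}(x)=x^{-1}L_*\cap V$. This set can be computed with $|V|$ MQs. The rows of the strings in $U$ are stored. Define

$$Q=\{u\in U\mid \mathrm{row}(u)\text{ is prime among the rows of }U\},$$

$$B(x)=\{q\in Q\mid \mathrm{row}(q)\subseteq\mathrm{row}(x)\}.$$

The hypothesis $\mathcal H$ has states $Q$, initial states $Q_0=B(\epsilon)$ and final states $F=Q\cap L_*$. The edge $(q,p)$ carries the guess of an instance $\Lambda^{(q,p)}$ whose target is $\{a\mid p\in B(qa)\}\in\Phi$. Its mq on $a$ is answered by computing $\mathrm{row}(qa)$.

Two things can be wrong with this construction.

- A triple $(q,a,p)$ is *faulty* if $p$ lies in exactly one of $\delta(q,a)$ and $B(qa)$. To correct the triple is to correct $\Lambda^{(q,p)}$ with the letter $a$.
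- A pair of strings $(x,v)$ is a *defect* if $\mathrm{MQ}(xv)\ne\mathrm{MQ}(B(x),v)$.

The table changes through two operations.

- **Extension.** For a defect $(x,v)$, the operation $\mathrm{extend}(x,v)$ adds $v$ to $V$. If $xv\in L_*$ and the row of $x$ now differs from all rows of $U$, it also adds $x$ to $U$.
- **Promotion.** If a row $\mathrm{row}(qa)$ computed for an mq is not a row of $U$, and would be prime when added to those rows, then $qa$ is added to $U$.

After either operation, the hypothesis is rebuilt with fresh instances of $\Lambda$. Both operations keep the rows of $U$ pairwise distinct, so

$$|Q|\le|U|\le n. \tag{2}$$

Every string added to $U$ will have the form $qa$ with $q\in U$, so $U$ stays prefix-closed.

The algorithm works in *rounds*. Each round executes the first applicable step below. While stating the steps, we verify that extend is called only on defects.

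**Step 1.** *There are $q,q'\in Q$ with $\mathrm{row}(q)\subseteq\mathrm{row}(q')$, a letter $a$, and a state $p\in\delta(q,a)\setminus\delta(q',a)$.*

This is detected by satisfiability tests. If $(q,a,p)$, or else $(q',a,p)$, is faulty, correct it. Otherwise $\mathrm{row}(p)\subseteq\mathrm{row}(qa)$, and there is $v\in\mathrm{row}(p)\setminus\mathrm{row}(q'a)$. Since $q\in B(q')$, the pair $(q',av)$ is a defect. Call $\mathrm{extend}(q',av)$.

**Step 2.** *Some $x\in U$ has $\delta(Q_0,x)\not\subseteq B(x)$.*

Take a shortest such $x$. It is not $\epsilon$, so $x=ua$ with $u\in U$ and $\delta(Q_0,u)\subseteq B(u)$. Choose $q\in\delta(Q_0,u)$ and $p\in\delta(q,a)\setminus B(ua)$. If $(q,a,p)$ is faulty, correct it. Otherwise $\mathrm{row}(p)\subseteq\mathrm{row}(qa)$, so there is $v\in\mathrm{row}(qa)\setminus\mathrm{row}(ua)$. Since $q\in B(u)$, the pair $(u,av)$ is a defect. Call $\mathrm{extend}(u,av)$.

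**Step 3.** *Some string in $V$ is not good,* where $s$ is *good* if $s\in L_q\Leftrightarrow qs\in L_*$ for all $q\in Q$.

Since $\epsilon$ is good, binary search on that string finds a suffix $av$ such that $v$ is good and $av$ is not. Hence $\mathrm{MQ}(qav)\ne\mathrm{MQ}(\delta(q,a),v)$ for some $q\in Q$. If $(q,a,p)$ is faulty for some $p$, correct it. Otherwise $\delta(q,a)=B(qa)$, so $(qa,v)$ is a defect. Call $\mathrm{extend}(qa,v)$.

**Step 4.** *None of the above applies.*

Ask an EQ, and return $\mathcal H$ if the answer is "yes". Otherwise let $w$ be the counterexample. If $(\epsilon,w)$ is a defect, call $\mathrm{extend}(\epsilon,w)$.

If it is not, consider $\mathrm{MQ}(\delta(Q_0,y),z)$ for the factorizations $w=yz$. This value is $\mathrm{MQ}(w)$ at $y=\epsilon$, and it is the verdict of $\mathcal H$ on $w$ at $y=w$. These differ, so binary search finds $w=yav$ with

$$\mathrm{MQ}(\delta(Q_0,y),av)\ne\mathrm{MQ}(\delta(Q_0,ya),v).$$

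- If the left side is $+$, choose $q\in\delta(Q_0,y)$ with $qav\in L_*$. If there is $p\in B(qa)\setminus\delta(q,a)$, correct $(q,a,p)$. Otherwise $B(qa)\subseteq\delta(Q_0,ya)$, so $(qa,v)$ is a defect. Call $\mathrm{extend}(qa,v)$.
- If the left side is $-$, choose $q\in\delta(Q_0,y)$ and $p\in\delta(q,a)$ with $pv\in L_*$. If $p\notin B(qa)$, correct $(q,a,p)$. Otherwise $(qa,v)$ is a defect. Call $\mathrm{extend}(qa,v)$.

For comparison with [4], the construction of $\mathcal H$ and promotion are its Algorithms 2 and 3. Steps 1–3 are the checks of Conditions 1–3 in Algorithm 4, and Step 4 is the EQ followed by Algorithm 5. Where Algorithm 3 prints $ua$, we follow the accompanying text and read $qa$.

## 4 Correctness and Termination

We first show that any output has the required form, and then bound the length of a run.

**Theorem 1.** *A hypothesis returned by the algorithm is a reduced RSFA for $L_*$.*

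*Proof.* The returned hypothesis accepts $L_*$. Since Step 3 did not apply, $L_q\cap V=\mathrm{row}(q)$ for every state $q$. Since Step 1 did not apply and $\epsilon\in V$, the inclusion $\mathrm{row}(p)\subseteq\mathrm{row}(q)$ implies $L_p\subseteq L_q$. We deduce the following for $q\in Q$ and $S\subseteq Q$.

> $(\ast)$ If $K=\bigcup_{p\in S}L_p$ satisfies $K\cap V=\mathrm{row}(q)$, then $q\in S$ and $K=L_q$.

Indeed, $\mathrm{row}(q)=\bigcup_{p\in S}\mathrm{row}(p)$. Rows are distinct, so (P1) gives $q\in S$. Also $\mathrm{row}(p)\subseteq\mathrm{row}(q)$, and hence $L_p\subseteq L_q$, for every $p\in S$.

By (1), every residual is a union of state languages. Taking $K=q^{-1}L_*$ in $(\ast)$ shows that $L_q=q^{-1}L_*$. So the states accept residuals, which are distinct because their rows are.

If $L_q$ were a union of strictly smaller residuals, it would be a union of strictly smaller state languages, contradicting $q\in S$ in $(\ast)$. So every $L_q$ is prime. Conversely, every prime residual is some $L_q$, by (1) and (P1). ∎

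**Lemma 1.** *A run uses at most $2n^2$ tables.*

*Proof.* Let $N$ be the number of pairs $(R,R')$ of residuals of $L_*$ with $R\cap V\not\subseteq R'$. It never decreases and is at most $n(n-1)$. By (2), the integer

$$\pi=n|U|+|Q|+N$$

lies between $1$ and $2n^2$. We show that every extension or promotion increases $\pi$.

If $U$ grows, the first term gains $n$. The second term loses at most $n-1$, because $|Q|\le|U|\le n-1$ held beforehand.

Otherwise the operation is $\mathrm{extend}(x,v)$ and leaves $U$ unchanged. Let $\mathrm{row}$, $Q$ and $B$ refer to the old table, and $\mathrm{row}'$ to the new one.

No state is lost. For $q\in Q$, some string in $\mathrm{row}(q)$ lies in no $\mathrm{row}(u)\subseteq\mathrm{row}(q)$ with $u\in U\setminus\{q\}$. Adding a column creates no new inclusion, so the same string shows that $\mathrm{row}'(q)$ is prime. It remains to see that $N$ or $|Q|$ grows.

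- If $xv\notin L_*$, the defect provides $q\in B(x)$ with $qv\in L_*$. The pair $(q^{-1}L_*,x^{-1}L_*)$ is now counted by $N$ and was not before.
- If $xv\in L_*$, then $\mathrm{row}'(x)$ is a row of $U$, since $x$ was not added. By (P2), some $u\in U$ has a prime new row with $v\in\mathrm{row}'(u)\subseteq\mathrm{row}'(x)$. If $u$ were in $Q$, it would be in $B(x)$, and $(x,v)$ would not be a defect. So $u$ is a new state. ∎

We can now prove the main theorem of [4].

**Theorem 2.** *The algorithm terminates with a reduced RSFA for $L_*$. It asks at most $2n^4\mathcal E$ EQs and $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)$ MQs.*

*Proof.* Each table has at most $n^2$ instances of $\Lambda$, whose targets stay fixed while the table does. Every round corrects an instance, changes the table, or returns. So there are at most $n^2(\mathcal E-1)+1\le n^2\mathcal E$ rounds per table. By Lemma 1, there are at most $2n^4\mathcal E$ rounds in all, each with at most one EQ. The algorithm therefore terminates, and Theorem 1 applies.

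Lemma 1 also gives $|V|\le2n^2$. A new member of $V$ is either a suffix of a counterexample or at most one letter longer than an old member. Hence all members have length at most $m+2n^2$.

Filling the table costs $O(n^3)$ MQs in total. The instances ask at most $2n^4\mathcal M$ mqs, each costing at most $2n^2$ MQs. Apart from this, a round evaluates a constant number of rows and values $\mathrm{MQ}(S,v)$ with $S\subseteq Q$. It also performs at most one binary search, with at most $n$ MQs per probe. A round thus costs

$$O\big(n^2+n\log(m+2n^2)\big)=O(n^2+n\log m)$$

MQs. Multiplying by $2n^4\mathcal E$ and adding the other two costs gives the bound. ∎

## 5 Learning without Restarts

The algorithm above restarts its predicate learners because the target of an edge depends on the table. In contrast, the set $\{a\mid uav\in L_*\}$ depends only on the cell $(u,v)$. Learning these sets instead gives a simpler algorithm with smaller bounds.

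**Theorem 3.** *A reduced RSFA for $L_*$ can be learned with at most $n^2\mathcal E+n$ EQs and $O(n^2\mathcal M+n^3\mathcal E+n^2\mathcal E\log m)$ MQs.*

*Proof.* We first find the residuals and then select the primes.

*Finding the residuals.* Start with $U=V=\{\epsilon\}$. Give each cell $(u,v)\in U\times V$ a permanent instance of $\Lambda$ with target $\{a\mid uav\in L_*\}\in\Phi$, and call its guess $\varphi_{u,v}$. Each of its mqs costs one MQ.

The hypothesis $\mathcal G$ has states $U$, initial state $\epsilon$ and final states $U\cap L_*$. The edge $(u,u')$ is labeled

$$\bigwedge_{v\in\mathrm{row}(u')}\varphi_{u,v}\ \wedge\bigwedge_{v\in V\setminus\mathrm{row}(u')}\neg\varphi_{u,v}.$$

We will keep the rows of $U$ distinct, so a state has at most one successor on each letter.

Ask EQs on $\mathcal G$ until one succeeds. On a counterexample $w$, choose $u,a,v$ as follows.

- If the run on $w$ gets stuck in state $u$ at letter $a$, put $v=\epsilon$.
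- Otherwise, for $w=yz$, consider $\mathrm{MQ}(u_yz)$, where $u_y$ is the state reached by $y$. The values at $y=\epsilon$ and $y=w$ differ. Binary search, as in [8], finds a transition from $u$ to $u'$ on $a$ and a suffix $v$ with $\mathrm{MQ}(uav)\ne\mathrm{MQ}(u'v)$.

Compute $\mathrm{row}(ua)$. If some guess $\varphi_{u,s}$ with $s\in V$ is wrong on $a$, correct its instance. Otherwise add $ua$ to $U$ and $v$ to $V$.

This addition keeps the rows distinct. Since the guesses were right on $a$, the $a$-successors of $u$ were exactly the states with the same row as $ua$. In the first case there was no such state. In the second case $u'$ was the only one, and $v$ separates it from $ua$.

Hence $|V|\le|U|\le n$, and at most $n^2$ instances are ever created. There are at most $n-1$ additions and $n^2(\mathcal E-1)$ corrections, so at most $n^2\mathcal E$ EQs are asked. The table costs at most $n^2$ MQs, the mqs cost at most $n^2\mathcal M$, and each counterexample costs $O(n+\log m)$.

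*Selecting the primes.* Now $\mathcal G$ accepts $L_*$. The non-empty languages of its reachable states form the set $\mathcal R=\mathit{Res}(L_*)\setminus\{\emptyset\}$.

For $P\subseteq\mathcal R$, define an SFA $M_P$ by the construction of Denis et al. [5]. Its state set is $P$. A state $R$ is initial if $R\subseteq L_*$ and final if $\epsilon\in R$, and

$$\delta(R,a)=\{R'\in P\mid R'\subseteq a^{-1}R\}.$$

Building $M_P$ requires no queries. Inclusions between state languages of $\mathcal G$ are decided by reachability in $\mathcal G\times\mathcal G$, after adding a sink state. If $R=L_u$ in $\mathcal G$, then the label of $(R,R')$ is the disjunction of the labels of the edges $(u,u')$ with $R'\subseteq L_{u'}$.

We claim that $M_P$ accepts $L_*$ if and only if $P$ contains every prime residual, and that each state $R$ then accepts $R$. This is essentially in [5], and the proof is brief. Induction on the length of strings shows that state $R$ accepts a subset of $R$.

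If $P$ contains all primes, then by (P2) each residual is the union of the members of $P$ it contains. The same induction then shows that state $R$ accepts all of $R$, and so $L(M_P)=L_*$.

Conversely, suppose $L(M_P)=L_*$. By induction on $|x|$, every state reached by a string $x$ is a subset of $x^{-1}L_*$. By (1), $x^{-1}L_*$ is therefore the union of these states. If it is prime, it is one of them by (P1). This proves the claim.

Consequently, an EQ on $M_{\mathcal R\setminus\{R\}}$ fails exactly when $R$ is prime. At most $n$ such EQs determine the set $P$ of primes, and $M_P$ is a reduced RSFA for $L_*$. ∎

Table 1 compares the bounds.

| Algorithm | Output | EQs | MQs |
|---|---|---|---|
| $\mathsf{MAT}^*$ [2], as quoted in [4] | deterministic SFA | $O(n^3\mathcal E)$ | $O(n^4\mathcal M+n^4\mathcal E\log m)$ |
| Chubachi et al. [4] (Theorem 2) | reduced RSFA | $2n^4\mathcal E$ | $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)$ |
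| Theorem 3 | reduced RSFA | $n^2\mathcal E+n$ | $O(n^2\mathcal M+n^3\mathcal E+n^2\mathcal E\log m)$ |

*Table 1: Worst-case numbers of queries.*

The improvement in Theorem 3 concerns the worst case only. That learner finds every non-empty residual, whereas the algorithm of [4] may finish after finding few of them. The latter may therefore remain preferable when there are few primes, as in the experiments of [4].
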